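\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\def\RR{\mathbb{R}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\Tin{T_{\rm in}}
\def\bT{\overline{T}}
\def\bTin{\overline{T}_{\rm in}}
\def\bq{\overline{q}}
\def\ba{\overline{\alpha}}

\title{A global PI tuning law for counter-current heat exchangers\\ that is independent of the heat transfer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a counter-current heat exchanger in which a saturated PI controller acts on the flow rate of one stream to regulate the outlet temperature of the other. We give an explicit inequality on the two gains that ensures global asymptotic stability, with exponential convergence on bounded sets. It involves only the set-point, the inlet temperatures, the flow rate of the regulated stream and the total heat capacity. It holds for any number of compartments and for the hyperbolic PDE model with initial profiles of bounded variation, with or without heat storage in the wall. We assume constant inlet temperatures, a constant regulated flow, positive flow limits, no heat loss, and a set-point in the interior of the reachable range. The heat transfer coefficients are unknown, may vary in space, and may grow sublinearly with the manipulated flow. Over this class of exchangers, the resulting bound for pure integral action is optimal up to an absolute constant, and the bound on the proportional gain is optimal up to a factor two.
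\end{abstract}

\section{Introduction}

The outlet temperature of an industrial heat exchanger is usually regulated by a proportional-integral (PI) controller acting on a flow rate. This loop is hard to certify. The plant is a distributed system in which the input multiplies a transport velocity, its gain and time constants vary widely with the flow, and its heat transfer coefficients are poorly known and drift with fouling.

When the input is an inlet temperature, the partial differential equation (PDE) model is linear and robust regulators are available \cite{huhtala,kazaku}. For flow actuation, a model-based iterative design is given in \cite{aulisa}, and the combination of an observer with flow feedback is left open in \cite{belhadjoudja}. Global stability results concern finite-dimensional approximations. Bounded nonlinear controllers of integral type are analysed for low-order lumped models in \cite{zavala09,zavala12}, and a forwarding state feedback is designed for cascades of compartments in \cite{zitte}.

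The closest work is that of Ripa, Astolfi, Hamroun and Regruto \cite{ripa}. They treat the compartment model as a saturated bilinear system and propose two output feedbacks. The first combines forwarding with an observer, and needs the full model and a linear matrix inequality (LMI). The second is a low-gain integrator, under a further LMI that is not verified for the exchanger. They also point out that no systematic PI tuning with guarantees over the whole operating range is available.

General theory does not provide such a tuning. Low-gain theorems \cite{desoer,simpson,lorenzetti} make the integrator slower than the plant, so their gain bounds depend on the open-loop decay rate, hence on the heat transfer coefficients. Results based on incremental passivity \cite{vanspranghe} do not apply, since the regulated output of the model in \cite{ripa} has relative degree two.

We show that a tuning exists that does not depend on heat transfer at all, and we determine its order of magnitude. Let $\bq$ be the heat capacity flow of the regulated stream, $M$ the total heat capacity and $\Delta$ the difference between the inlet temperatures. Let $\rho\in(0,1)$ be the relative position of the set-point between these temperatures. Under the operating conditions of Assumption~\ref{ass:hex}, and for set-points in the interior of the reachable range, the PI loop is globally asymptotically stable whenever $k_p\ge0$, $k_i>0$ and
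\begin{equation}\label{eq:intro}
\frac{2\Delta}{\bq}\,k_p+\frac{M\Delta}{\bq^{\,2}\rho(1-\rho)}\,k_i<1 .
\end{equation}
The same gains work for every number of compartments, for the PDE, for all positive flow limits and for every distribution of the heat capacity. Conversely, the largest range of pure integral gains that works for this whole class is within an absolute constant of the one given by \eqref{eq:intro}. In particular, no such range is common to all set-points.

The proof has two parts. The first is a stability criterion for plants with an energy balance. It compares $k_i$ with the secant slopes, taken from the target, of the stored energy at steady state, and it involves no decay rate. The second is a bound on these slopes that holds for all counter-current exchangers of the class.

Several ingredients are classical. The use of the $L^1$ norm for compartmental and order-preserving systems goes back to \cite{maeda,crandall}. Estimating a solution between consecutive zeros is standard for delay equations \cite{yorke}. Our criterion is a nonlinear, global counterpart of the rule that tunes an integrator from the static gain and the average residence time of a linear process \cite{astrom}. The monotonicity of the steady profile was proved in \cite{ripa} for uniform compartments.

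Section~\ref{sec:general} states the general criterion, which is proved in Section~\ref{sec:proofs}. Section~\ref{sec:hex} contains the tuning law and its optimality. Section~\ref{sec:num} evaluates the law on the data of \cite{ripa}, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
We write $f_+=\max(f,0)$ and $f_-=\max(-f,0)$. For a function on a finite measure space, $|f|$ is the $L^\infty$ norm and $\|f\|$ is the $L^1$ norm. Inequalities between vectors, matrices or functions are pointwise. A matrix is Metzler if its off-diagonal entries are nonnegative.

\section{Output Feedback Regulation}\label{sec:general}

\subsection{Problem statement}

To treat ordinary and partial differential equations together, we describe the plant by its trajectories. The state belongs to a linear space $\cX$ of bounded functions on a finite measure space. In the application the state is a temperature field and the measure is the heat capacity, so $\|\cdot\|$ is an energy.

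Each initial state and each measurable input with values in $\cU=[\underline u,\overline u]$ determine a trajectory $x:[0,\infty)\to\cX$, continuous for $\|\cdot\|$, and a measurable output $y=Cx$. Here $C$ is a linear functional, bounded for $|\cdot|$. Each constant input $v\in\cU$ has an equilibrium $\pi(v)$, and we set $\psi(v)=C\pi(v)$.

\begin{assumption}\label{ass:plant}
There are constants $K,a,c,\Gamma>0$ such that the following holds for every trajectory, every $v\in\cU$ and all $0\le s\le t$.
\begin{itemize}
\item[(a)] $\displaystyle |x(t)-\pi(v)|\le K{\rm e}^{-a(t-s)}|x(s)-\pi(v)|+K\int_s^t{\rm e}^{-a(t-\tau)}|u(\tau)-v|\,d\tau$.
\item[(b)] The map $\psi$ is $C^1$ and $\psi'<0$ on $\cU$.
\item[(c)] For both choices of sign,
\begin{equation}\label{eq:balance}
\|(x(t)-\pi(v))_\pm\|+c\int_s^t(y-\psi(v))_\pm\le\|(x(s)-\pi(v))_\pm\|+\Gamma\int_s^t(u-v)_\mp .
\end{equation}
\end{itemize}
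\end{assumption}

Items (a) and (b) express open-loop stability and a nonzero static gain. They are used only qualitatively: neither $K$, nor $a$, nor $\psi'$ enters the gain condition. Item (c) is an energy balance. Heat in excess of the profile $\pi(v)$ is created only while $u<v$, and it is drained whenever the output exceeds $\psi(v)$. The same holds for a deficit of heat, with the signs reversed.

A constant reference $r$ is \emph{admissible} if $r=\psi(u^*)$ for some $u^*\in(\underline u,\overline u)$. With $\sat$ the projection of $\RR$ onto $\cU$, the controller is
\begin{equation}\label{eq:PI}
u=\sat(k_pe+k_iz),\qquad \dot z=e,\qquad e=y-r,
\end{equation}
where $k_p\ge0$ and $k_i>0$. It does not use $u^*$. We measure the distance to the closed-loop equilibrium by
\[
\theta=x-\pi(u^*),\qquad \zeta=z-u^*/k_i,\qquad X=|\theta|+|\zeta| .
\]

\begin{definition}\label{def:reg}
The controller \eqref{eq:PI} \emph{globally regulates} the plant at $r$ if, for every $R>0$, there are $K_R,a_R>0$ such that every closed-loop solution with $X(0)\le R$ satisfies $X(t)\le K_R{\rm e}^{-a_Rt}X(0)$ for all $t\geq0$.
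\end{definition}

This property implies global asymptotic and local exponential stability.

\subsection{Proportional-integral feedback}

The gain condition depends on the static quantity
\begin{equation}\label{eq:L}
L=\sup_{v\in\cU\setminus\{u^*\}}\frac{\|\pi(v)-\pi(u^*)\|}{|v-u^*|}.
\end{equation}
By Lemma~\ref{lem:pi} below, $L$ is finite and the steady profiles are ordered. Hence the numerator is the difference between the energies stored at the two steady states.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{ass:plant} holds and $r$ is admissible. If
\[
\varepsilon:=c-2\Gamma k_p-Lk_i>0,
\]
then \eqref{eq:PI} globally regulates the plant at $r$, and every closed-loop solution satisfies
\begin{equation}\label{eq:IAE}
\varepsilon\int_0^\infty|e|\le 2\|\theta(0)\|+(c+Lk_i)|\zeta(0)| .
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proofthm}.
\end{proof}

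\begin{remark}
Consider a set-point change that starts from the closed-loop equilibrium with input $u_0$, so that $x(0)=\pi(u_0)$ and $z(0)=u_0/k_i$. Since $\int_0^\infty e=-\zeta(0)$, inequality \eqref{eq:IAE} gives
\[
\frac{|u^*-u_0|}{k_i}\le\int_0^\infty|e|\le\frac{c+3Lk_i}{\varepsilon}\,\frac{|u^*-u_0|}{k_i}.
\]
For $k_p=0$ and $Lk_i\le c/2$, the integrated absolute error is thus at most five times that of a response without overshoot, whatever the size of the step.
\end{remark}

Assumption~\ref{ass:plant} can be checked by inspecting signs for the bilinear systems of \cite{ripa},
\begin{equation}\label{eq:bilinear}
\dot x=Ax+(Bx+b)u+E,\qquad y=Cx,\qquad x\in\RR^N .
\end{equation}
As there, let $F_u=A+Bu$ and $g_u=B\pi(u)+b$.

\begin{proposition}\label{prop:bilinear}
Suppose that, for all $u\in\cU$, the matrix $F_u$ is Hurwitz and Metzler, $CF_u^{-1}g_u\ne0$ and $g_u\le0$. Suppose also that $C\ge0$ and that $m^\top F_u\le-cC$ on $\cU$, for some $c>0$ and some vector $m$ with positive entries. Then \eqref{eq:bilinear} satisfies Assumption~\ref{ass:plant} with $\|x\|=\sum_jm_j|x_j|$ and $\Gamma=\max_{u\in\cU}\|g_u\|$.
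\end{proposition}

\begin{proof}
See Section~\ref{sec:proofprop}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{A preliminary result}

\begin{lemma}\label{lem:pi}
Under Assumption~\ref{ass:plant}, if $v_1\le v_2$ in $\cU$, then $\pi(v_2)\le\pi(v_1)$ and $|\pi(v_2)-\pi(v_1)|\le(K/a)(v_2-v_1)$.
\end{lemma}

\begin{proof}
Take $x(0)=\pi(v_1)$ and $u\equiv v_2$. Items (c) and (a) with $v=v_1$ give $x(t)\le\pi(v_1)$ and $|x(t)-\pi(v_1)|\le(K/a)(v_2-v_1)$. Item (a) with $v=v_2$ gives $x(t)\to\pi(v_2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proofthm}

In the error coordinates, $u=\sat(u^*+k_pe+k_i\zeta)$ and $\dot\zeta=e$. Define
\[
V=\|\theta\|+\tfrac12(c-Lk_i)|\zeta| .
\]
We show that $V$ decreases from one zero of $\zeta$ to the next.

\emph{Step 1: an interval on which $\zeta$ does not change sign.}
Suppose $\zeta\ge0$ on $[s,t]$. Put
\[
I_\pm=\int_s^te_\pm,\qquad v=\sat\big(u^*+k_i(\zeta(s)+I_+)\big)\ge u^* .
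\]
On $[s,t]$ we have $0\le\zeta\le\zeta(s)+I_+$. As $\sat$ is nondecreasing and $1$-Lipschitz,
\[
u^*-k_pe_-\le u\le v+k_pe_+ .
\]
We measure the excess of heat from $\pi(u^*)$ and the deficit from $\pi(v)$. Inequality \eqref{eq:balance} at $u^*$, with the upper sign, gives
\begin{equation}\label{eq:plus}
\|\theta(t)_+\|+cI_+\le\|\theta(s)_+\|+\Gamma k_pI_- .
\end{equation}
Inequality \eqref{eq:balance} at $v$, with the lower sign, gives
\begin{align}
\|\theta(t)_-\|&\le\|(x(t)-\pi(v))_-\|+\|\pi(u^*)-\pi(v)\|\notag\\
&\le\|(x(s)-\pi(v))_-\|+\Gamma k_pI_++L(v-u^*)\notag\\
&\le\|\theta(s)_-\|+\Gamma k_pI_++Lk_i(\zeta(s)+I_+),\label{eq:minus}
\end{align}
where the last line uses $\pi(v)\le\pi(u^*)$. Add \eqref{eq:plus} and \eqref{eq:minus}, and substitute $2I_+=\int_s^t|e|+\zeta(t)-\zeta(s)$. The result is
\begin{equation}\label{eq:excursion}
V(t)+\frac\varepsilon2\int_s^t|e|\le V(s)+Lk_i|\zeta(s)| .
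\end{equation}
Reversing all signs proves \eqref{eq:excursion} when $\zeta\le0$ on $[s,t]$.

\emph{Step 2: summation.}
On an arbitrary interval, the sum of the two inequalities \eqref{eq:balance} at $u^*$ gives
\begin{equation}\label{eq:crude}
V(t)+\frac\varepsilon2\int_s^t|e|\le V(s)+\int_s^tf,\qquad f=\Gamma|u-u^*|+c|e| .
\end{equation}
Since $\zeta$ is absolutely continuous, $e=\dot\zeta$ vanishes almost everywhere on $\{\zeta=0\}$, and so does $f$.

Fix $t>0$. The set $\{\tau\in[0,t]:\zeta(\tau)\ne0\}$ has at most countably many components, and $\zeta$ vanishes at the left endpoint of each, unless that endpoint is $0$. Apply \eqref{eq:excursion} on the closures of finitely many components and \eqref{eq:crude} on the remaining intervals. As the chosen components exhaust the set, the integral of $f$ over the remaining intervals tends to zero. Therefore
\[
V(t)+\frac\varepsilon2\int_0^t|e|\le V(0)+Lk_i|\zeta(0)| ,
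\]
which proves \eqref{eq:IAE}.

\emph{Step 3: stability.}
Below, $K_1,K_2,\dots$ do not depend on the solution. By \eqref{eq:IAE}, both $\int_0^\infty|e|$ and $\sup|\zeta|$ are at most $K_1X(0)$. Since $|u-u^*|\le k_p|e|+k_i|\zeta|$, item (a) bounds $\sup|\theta|$ by a multiple of $X(0)$. The initial time is arbitrary, so
\begin{equation}\label{eq:stable}
X(t)\le K_2X(s)\qquad\text{for all }0\le s\le t .
\end{equation}

\emph{Step 4: exponential convergence.}
Let $v(t)=\sat(u^*+k_i\zeta(t))$. For $\tau\le t$ we have $|u(\tau)-v(t)|\le k_p|e(\tau)|+k_i\int_\tau^t|e|$. Applying item (a) with the constant $v(t)$, and exchanging the integrals, gives
\[
|x(t)-\pi(v(t))|\le K{\rm e}^{-at}|x(0)-\pi(v(t))|+K\Big(k_p+\frac{k_i}a\Big)\int_0^t{\rm e}^{-a(t-\tau)}|e(\tau)|\,d\tau .
\]
By Lemma~\ref{lem:pi}, $|x(0)-\pi(v(t))|\le K_3X(0)$. Hence $\int_0^\infty|x-\pi(v)|\le K_4X(0)$.

Now $\psi(v)-r=e-C(x-\pi(v))$, and $|\psi'|$ is bounded away from zero. Thus $\int_0^\infty|v-u^*|\le K_5X(0)$, and Lemma~\ref{lem:pi} gives $\int_0^\infty|\theta|\le K_6X(0)$.

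Suppose $X(0)\le R$, so that $X\le K_2R$ at all times. If $d>0$ is the distance from $u^*$ to the endpoints of $\cU$, then
\[
|v-u^*|\ge\min\{k_i,\,d/(K_2R)\}\,|\zeta| .
\]
Using the preceding bounds from an arbitrary initial time $s$, we find $N_R$ such that $\int_s^\infty X\le N_RX(s)$ for all $s\ge0$. With \eqref{eq:stable}, this gives $(t-s)X(t)\le K_2N_RX(s)$. So $X$ is at least halved over every interval of length $2K_2N_R$, and \eqref{eq:stable} yields the exponential estimate. \qed

\subsection{Proof of Proposition~\ref{prop:bilinear}}\label{sec:proofprop}

The difference $\tilde x=x-\pi(v)$ solves $\dot{\tilde x}=F_u\tilde x+g_v(u-v)$. Since $F_u$ is Metzler and $g_v\le0$, almost everywhere
\[
\tfrac{d}{dt}\tilde x_\pm\le F_u\tilde x_\pm-g_v(u-v)_\mp .
\]
Multiplying by $m^\top$ and using $C\tilde x_\pm\ge(C\tilde x)_\pm$ gives (c). Next, $-F_u^{-1}\ge0$, so $\psi'(u)=-CF_u^{-1}g_u$ is nonpositive. It is nonzero by hypothesis, which gives (b).

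Item (a) follows by variation of constants once the transition matrix $\Phi\ge0$ of $F_{u(\cdot)}$ decays exponentially, uniformly in the input. This is known for switched compartmental systems \cite{valcher}, and we include a short argument. Let
\[
\widehat F_u=\begin{pmatrix}F_u&0\\-m^\top F_u&0\end{pmatrix},
\]
and choose $\nu$ such that $\widehat F_u+\nu I\ge0$ on $\cU$. Write $u=\beta\underline u+(1-\beta)\overline u$. On $[t,t+1]$ one of the two weights, say $\beta$, has integral at least $1/2$. We have $\widehat F_u+\nu I\ge\beta(\widehat F_{\underline u}+\nu I)$. By the Peano--Baker series, the transition matrix of $\widehat F_{u(\cdot)}$ over this interval is at least ${\rm e}^{-\nu/2}\exp(\widehat F_{\underline u}/2)$. Its last row gives
\[
m^\top\big(I-\Phi(t+1,t)\big)\ge{\rm e}^{-\nu/2}m^\top\big(I-\exp(F_{\underline u}/2)\big).
\]
The entries of $m^\top\exp(\tau F_{\underline u})$ are analytic, nonincreasing and tend to zero, so they decrease strictly. The right-hand side therefore has positive entries. Hence $m^\top\Phi(t+1,t)\le\eta\,m^\top$ for a fixed $\eta<1$. \qed

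\section{Temperature regulation of the counter-current heat exchanger}\label{sec:hex}

\subsection{Modelling}

Let $T$, $W$ and $\bT$ be the temperatures of the manipulated stream, the wall and the regulated stream. The flows $u$ and $\bq$ are heat capacity flows, that is, mass flows multiplied by specific heats. The energy balances are
\begin{equation}\label{eq:hex}
\begin{aligned}
m_c\,\partial_tT&=-u\,\nabla^-T+\alpha_u(W-T),\\
m_w\,\partial_tW&=\alpha_u(T-W)+\ba(\bT-W),\\
m_h\,\partial_t\bT&=\bq\,\nabla^+\bT+\ba(W-\bT).
\end{aligned}
\end{equation}
The capacities $m_c,m_w,m_h$ and the film coefficients $\alpha_u,\ba$ depend on the position, and $\alpha_u$ may also depend on $u$. We consider two models at once.
\begin{itemize}
\item \emph{Compartment model.} The position is $i\in\{1,\dots,n\}$, with $\nabla^-T_i=T_i-T_{i-1}$ and $\nabla^+\bT_i=\bT_{i+1}-\bT_i$. The inlet values are $T_0=\Tin$ and $\bT_{n+1}=\bTin$, and $y=\bT_1$. Integrals over the position are sums, and we write $\bT^+_i=\bT_{i+1}$.
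\item \emph{Distributed model.} The position is $\xi\in[0,1]$, with $\nabla^\pm=\partial_\xi$. The inlet values are $T(0)=\Tin$ and $\bT(1)=\bTin$, and $y=\bT(0^+)$. Profiles have bounded variation, and \eqref{eq:hex} is understood in integrated form along characteristics. We write $\bT^+=\bT$.
\end{itemize}
We allow a \emph{thin wall}, $m_w\equiv0$. In that case $W$ is not part of the state, and eliminating it leaves the exchange term $\lambda_u(\bT-T)$, where
\[
\lambda_u=\big(1/\alpha_u+1/\ba\big)^{-1}.
\]
The models in \cite{ripa} have a thin wall and constant coefficients. The norm $\|\cdot\|$ is weighted by the capacities. We denote by $M_c,M_w,M_h$ the integrals of $m_c,m_w,m_h$, and by $M$ their sum.

\begin{assumption}[Operating conditions]\label{ass:hex}
The following holds.
\begin{itemize}
\item[(a)] $\Tin<\bTin$ and $\bq>0$ are constant, and $0<\underline u<\overline u$.
\item[(b)] $m_c,m_h,\alpha_u,\ba$ are positive, and $m_w$ is either positive or identically zero. They are $C^1$ in $u$, and jointly $C^1$ in $(\xi,u)$ in the distributed model.
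\item[(c)] At each position, $\alpha_u$ is nondecreasing in $u$ and $\alpha_u/u$ is nonincreasing in $u$.
\end{itemize}
\end{assumption}

Item (c) covers constant coefficients and the usual correlations $\alpha_u\propto u^p$ with $0\le p\le1$. The coefficient $\lambda_u$ inherits both monotonicity properties. The case $\Tin>\bTin$ reduces to ours by changing the sign of all temperatures, and hence of the feedback.

\subsection{The tuning law and its optimality}

Set $\Delta=\bTin-\Tin$ and $\rho=(r-\Tin)/\Delta$. Admissible references satisfy $0<\rho<1$, by Lemma~\ref{lem:steady} below.

\begin{theorem}\label{thm:law}
Consider either model under Assumption~\ref{ass:hex}, and let $r$ be admissible. Suppose that $k_p\ge0$, $k_i>0$ and
\begin{equation}\label{eq:law}
\mu:=\frac{2\Delta}{\bq}\,k_p+\frac{\Delta}{\bq^{\,2}\rho}\Big(\frac{M_c+M_w}{1-\rho}+M_h\Big)k_i<1 .
\end{equation}
Then the closed loop \eqref{eq:hex}, \eqref{eq:PI} has a unique global solution from every initial condition, and the controller globally regulates the exchanger at $r$. Moreover,
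\[
\int_0^\infty|e|\le\frac{2}{1-\mu}\Big(\frac{\|\theta(0)\|}{\bq}+|\zeta(0)|\Big).
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:verif}.
\end{proof}

Condition \eqref{eq:intro} implies \eqref{eq:law}. Since $\mu$ is convex in $\rho$, a whole interval of set-points is certified by checking its two ends. The exponential rate in Definition~\ref{def:reg} does depend on the exchanger. At fixed $\bq,\Delta,\rho$ and $M$, an almost insulated piece of wall makes the plant arbitrarily slow. The integrator allowed by \eqref{eq:law} can therefore be much faster than the slowest open-loop mode.

To state the converse, let $\kappa^*(\rho)$ be the supremum of the numbers $\kappa$ with the following property. For every exchanger that satisfies Assumption~\ref{ass:hex} and for which $r=\Tin+\rho\Delta$ is admissible, every pure integral controller with $0<k_iM\Delta/\bq^{\,2}<\kappa$ globally regulates it at $r$.

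\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_0$ such that
\[
\rho(1-\rho)\le\kappa^*(\rho)\le C_0\,\rho(1-\rho)\qquad\text{for all }\rho\in(0,1).
\]
More precisely:
\begin{itemize}
\item[(i)] $\kappa^*(\rho)\le\pi/2$ for all $\rho$;
\item[(ii)] $\kappa^*(\rho)\le216(1-\rho)$ for $\rho>2/3$;
\item[(iii)] $\kappa^*(\rho)\le900\rho$ for all sufficiently small $\rho$.
\end{itemize}
Furthermore, given $\bq,\Delta,M,\rho$ and any gains $k_p>\bq/\Delta$ and $k_i>0$, some exchanger of the class with these data has an unstable closed-loop equilibrium.
\end{theorem}

\begin{proof}
See Section~\ref{sec:sharp}.
\end{proof}

All the counterexamples are linearly unstable. The upper bounds thus remain valid if only local stability is required. The examples for (i), (iii) and the last assertion have unevenly distributed capacities, and the example for (ii) stores heat in the wall.

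\subsection{Formal verification of the assumptions}\label{sec:verif}

From now on Assumption~\ref{ass:hex} is in force. By a change of units we take $\Tin=0$, $\bTin=1$ and $\bq=1$, so that $r=\rho$.

\begin{lemma}[Well-posedness]\label{lem:wp}
For every initial state and measurable input with values in $\cU$, system \eqref{eq:hex} has a unique global solution. The same holds for the closed loop with \eqref{eq:PI}.
\end{lemma}

\begin{proof}
Only the distributed model needs an argument. In the coordinate $\int_0^\xi m_c$ the cold stream is translated at speed $u(t)$, and similarly for the hot stream. Extend each fluid profile upstream by its inlet value. Free transport then increases neither the supremum norm nor the total variation. The exchange terms multiply the state by functions that are Lipschitz in $(\xi,u)$. Picard iteration gives a unique solution, continuous in $L^1$. Its supremum norm and total variation are bounded on bounded time intervals, uniformly in the input.

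Take two inputs $u_1,u_2$ and one initial state. The two free transports of a profile differ in $L^1$ by at most its total variation times $\int|u_1-u_2|$. Gronwall's lemma then gives $\|x_1(t)-x_2(t)\|\le K'\int_0^t|u_1-u_2|$ for $t\le1$.

The difference $y_1-y_2$ is obtained by integrating the difference of the hot exchange terms along the outgoing characteristic. The integrand is pointwise bounded by a multiple of the local state difference plus $|u_1-u_2|$. Up to time $t$, only a strip of width $O(t)$ contributes. Hence
\[
\int_0^t|y_1-y_2|\le K''t\int_0^t|u_1-u_2| .
\]
For small $t$, the feedback \eqref{eq:PI} is therefore a contraction on $L^1(0,t;\cU)$. The uniform bounds above allow its fixed point to be continued for all time.
\end{proof}

We will use the following comparison principle, in which the superscript $+$ has the same meaning as for $\bT$. Let $\lambda\ge0$ and $v>0$, and let $Z$ vanish at the hot outlet. Then
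\begin{equation}\label{eq:comp}
\nabla^+Z\le\lambda Z-\frac\lambda vZ^+\quad\Longrightarrow\quad Z\le0\ \text{ and }\ Z^+\le0 .
\end{equation}
In the distributed model this is Gronwall's lemma. In the compartment model the hypothesis reads $(1+\lambda_i/v)Z_{i+1}\le(1+\lambda_i)Z_i$. If the hypothesis is strict on a set of positive measure, then $Z<0$ at the hot inlet.

\begin{lemma}[Steady states]\label{lem:steady}
Each $v\in\cU$ has a unique equilibrium $(T^v,W^v,\bT^v)$. Writing $T^v_{\rm out}$ for its cold outlet temperature, we have
\[
0\le T^v\le W^v\le\bT^v\le1,\qquad \nabla^-T^v\ge0,\qquad vT^v_{\rm out}=1-\psi(v),\qquad 0<\psi(v)<1 .
\]
Moreover, Assumption~\ref{ass:plant}(b) holds.
\end{lemma}

\begin{proof}
At steady state, $W=\sigma_vT+(1-\sigma_v)\bT$ with $\sigma_v=\alpha_v/(\alpha_v+\ba)$, and
\[
v\nabla^-T=\nabla^+\bT=\lambda_v(\bT-T).
\]
Integrating the first equality gives
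\begin{equation}\label{eq:flux}
vT=\bT^+-y .
\end{equation}
Hence $\bT=yH$, where $H$ is the unique solution of
\begin{equation}\label{eq:H}
\nabla^+H=\lambda_vH-\frac{\lambda_v}v(H^+-1),\qquad H=1\text{ at the hot outlet}.
\end{equation}
Put $D=H-(H^+-1)/v$, so that $\bT-T=yD$ and $\nabla^+H=\lambda_vD$. In the distributed model, $D(0)=1$ and $D'=\lambda_v(1-1/v)D$. In the compartment model,
\[
(1+\lambda_{v,1}/v)D_1=1,\qquad(1+\lambda_{v,i+1}/v)D_{i+1}=(1+\lambda_{v,i})D_i .
\]
In both cases $D>0$, so $H$ increases strictly to its value $H_{\rm in}>1$ at the hot inlet. The inlet condition forces $y=\psi(v)=1/H_{\rm in}$, and the stated relations follow.

The derivative $Z=\partial_vH$ vanishes at the hot outlet and solves
\[
\nabla^+Z=\lambda_vZ-\frac{\lambda_v}vZ^++(\partial_v\lambda_v)H-\partial_v\Big(\frac{\lambda_v}v\Big)(H^+-1).
\]
The numbers $\partial_v\lambda_v$ and $-\partial_v(\lambda_v/v)$ are nonnegative, and they cannot both vanish because $\lambda_v>0$. By the strict form of \eqref{eq:comp} applied to $-Z$, we get $\partial_vH_{\rm in}>0$. Thus $\psi'<0$.
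\end{proof}

\begin{lemma}[Energy balance]\label{lem:energy}
Items (a) and (c) of Assumption~\ref{ass:plant} hold, with $c=\Gamma=1$.
\end{lemma}

\begin{proof}
Write \eqref{eq:hex} as $m\,\partial_tx=\mathcal F_ux$, with $m=(m_c,m_w,m_h)$. Let $\varphi=(\varphi_c,\varphi_w,\varphi_h)$ solve $m\,\partial_t\varphi=\mathcal F_u\varphi+f$ with nonpositive inlet values. We claim that
\begin{equation}\label{eq:kato}
\|\varphi(t)_+\|+\int_s^t(C\varphi)_+\le\|\varphi(s)_+\|+\int_s^t\!\!\int\big((f_c)_++(f_w)_++(f_h)_+\big).
\end{equation}
Multiply each equation by the indicator of the set where its own component is positive, and add the three equations. The exchange terms sum to
\[
\alpha_u(\varphi_w-\varphi_c)(1_{\varphi_c>0}-1_{\varphi_w>0})+\ba(\varphi_w-\varphi_h)(1_{\varphi_h>0}-1_{\varphi_w>0})\le0 .
\]
In the distributed model, the chain rule along characteristics turns the transport terms into those of $\varphi_+$. In the compartment model, the same conclusion holds as an inequality, because $1_{p>0}(p'-p)\le p'_+-p_+$. Integrating over the position leaves only the two outflows, since the positive parts vanish at the inlets. Dropping the cold outflow gives \eqref{eq:kato}. The argument also applies when $m_w\equiv0$.

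\emph{Item (c).} The difference $\varphi=x-\pi(v)$ has zero inlet values. Using $\alpha_v(W^v-T^v)=v\nabla^-T^v$, its source is
\begin{equation}\label{eq:source}
f=-(u-v)\,\nabla^-T^v\,(1-\chi,\ \chi,\ 0),\qquad\chi=\frac{v(\alpha_u-\alpha_v)}{\alpha_v(u-v)},
\end{equation}
with $f=0$ when $u=v$. Assumption~\ref{ass:hex}(c) gives $0\le\chi\le1$. Lemma~\ref{lem:steady} gives $\nabla^-T^v\ge0$ and $\int\nabla^-T^v=T^v_{\rm out}\le1$. Applying \eqref{eq:kato} to $\pm\varphi$ proves \eqref{eq:balance}.

\emph{Item (a).} We construct a profile $\omega$, with its own inlet values, such that $\mathcal F_u\omega\le-1$ for all $u\in\cU$. Choose $\omega_h$ with $\nabla^+\omega_h=-2$, and set $\omega_w=\omega_h+1/\ba$. Let $\omega_c$ solve
\[
\underline u\,\nabla^-\omega_c=\alpha_{\underline u}(\omega_w-\omega_c)+1,
\]
with an inlet value so negative that $\omega_c\le\omega_w$ everywhere. The hot component of $\mathcal F_u\omega$ equals $-1$, and the wall component is at most $-1$. Since $\alpha_u\le(u/\underline u)\alpha_{\underline u}$, the cold component is at most $-u/\underline u\le-1$. Adding one constant to all components and inlet values, we may assume $\omega\ge1$.

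Take $a>0$ with $a\,m\omega\le1$. Let $\varphi$ be a solution with zero source and zero inlet values. Then $\pm\varphi-|\varphi(s)|{\rm e}^{-a(t-s)}\omega$ has nonpositive source, inlet values and value at time $s$. By \eqref{eq:kato} it stays nonpositive, so
\[
|\varphi(t)|\le|\omega|\,{\rm e}^{-a(t-s)}|\varphi(s)| .
\]
The source \eqref{eq:source} is bounded by a constant times $|u-v|$, uniformly in $v$. For a thin wall, eliminating $\varphi_w$ splits $f_w$ between the two fluid equations. Variation of constants now gives (a).
\end{proof}

The next lemma removes the heat transfer coefficients from the gain condition.

\begin{lemma}[Uniform static sensitivity]\label{lem:secant}
Let $\psi(u^*)=\rho$. For every $v\in\cU$,
\[
|\bT^v-\bT^{u^*}|\le\frac{|v-u^*|}{\rho},\qquad
\max\big\{|T^v-T^{u^*}|,\ |W^v-W^{u^*}|\big\}\le\frac{|v-u^*|}{\rho(1-\rho)} .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:steady} gives $u^*\ge u^*T^{u^*}_{\rm out}=1-\rho$. For $v\ne u^*$, set
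\[
\Theta=\frac{T^{u^*}-T^v}{v-u^*},\qquad\overline\Theta=\frac{\bT^{u^*}-\bT^v}{v-u^*},\qquad J=\frac{\rho-\psi(v)}{v-u^*}.
\]
Assumption~\ref{ass:plant} has been verified, so these quantities are nonnegative by Lemma~\ref{lem:pi}. Subtracting the two identities \eqref{eq:flux} gives
\begin{equation}\label{eq:fluxdiff}
u^*\Theta=\overline\Theta^+-J+T^v .
\end{equation}
At the cold outlet $\overline\Theta^+=0$, and therefore $J\le T^v_{\rm out}\le1$.

Subtract the two hot balances. Using the monotonicity of $\lambda_u$, then \eqref{eq:fluxdiff} and $T^v\ge0$, we get
\[
\nabla^+\overline\Theta=\lambda_{u^*}(\overline\Theta-\Theta)-\frac{\lambda_v-\lambda_{u^*}}{v-u^*}(\bT^v-T^v)
\le\lambda_{u^*}\overline\Theta-\frac{\lambda_{u^*}}{u^*}(\overline\Theta^+-J).
\]
Let $H$ solve \eqref{eq:H} at the flow $u^*$. Then $JH$ satisfies the last relation with equality, and it equals $\overline\Theta$ at the hot outlet. Since $H\le H^+\le1/\rho$, the comparison \eqref{eq:comp} shows that $\overline\Theta$ and $\overline\Theta^+$ are at most $J/\rho\le1/\rho$. By \eqref{eq:fluxdiff},
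\[
u^*\Theta\le J\Big(\frac1\rho-1\Big)+1\le\frac1\rho .
\]
This proves the bounds for the two fluids.

For the wall, order the two flows as $v_1<v_2$ and use the indices $1,2$ accordingly. Then
\[
W^1-W^2=\sigma_1(T^1-T^2)+(1-\sigma_1)(\bT^1-\bT^2)+(\sigma_2-\sigma_1)(\bT^2-T^2).
\]
Since $\alpha_1/\alpha_2\ge v_1/v_2$ and $v_2\ge1-\rho$,
\[
0\le\sigma_2-\sigma_1=(1-\sigma_1)\frac{\alpha_2-\alpha_1}{\alpha_2+\ba}\le(1-\sigma_1)\frac{v_2-v_1}{1-\rho}.
\]
It follows that
\[
0\le\frac{W^1-W^2}{v_2-v_1}\le\frac{\sigma_1}{\rho(1-\rho)}+(1-\sigma_1)\Big(\frac1\rho+\frac1{1-\rho}\Big)=\frac1{\rho(1-\rho)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Lemma~\ref{lem:wp} gives existence and uniqueness. In the original units, Lemmas~\ref{lem:steady} and \ref{lem:energy} give Assumption~\ref{ass:plant} with $c=\bq$ and $\Gamma=\Delta$. Lemma~\ref{lem:secant} gives
\[
L\le\frac{\Delta}{\bq\rho}\Big(\frac{M_c+M_w}{1-\rho}+M_h\Big).
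\]
Hence $\varepsilon\ge\bq(1-\mu)>0$ and $c+Lk_i\le2\bq$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The lower bound is Theorem~\ref{thm:law}, and (i)--(iii) together give $C_0$. We rescale time so that $M=1$. All examples are compartment models with flow-independent coefficients, and $\cU$ is any interval of positive flows with $u^*$ in its interior.

Let $-G(s)$ be the transfer function from $u$ to $y$ of the linearization at $u^*$. The closed-loop equilibrium is unstable if
\begin{equation}\label{eq:char}
s+(k_ps+k_i)G(s)=0
\end{equation}
has a root with positive real part.

\emph{Degenerate examples suffice.} We may let some capacities vanish and, for a thin wall, some but not all of the coefficients $\lambda_i$. Indeed, the matrix $F$ of $\mathcal F_{u^*}$ remains Metzler and Hurwitz, because its column sums are nonpositive and every compartment is connected to an outlet. So $s\,{\rm diag}(m)-F$ is invertible for ${\rm Re}\,s\ge0$, by diagonal dominance after a diagonal scaling. The proof of Lemma~\ref{lem:steady} still gives $\psi'<0$.

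Now make the vanishing parameters slightly positive, keeping $M=1$. The solution $u^*$ of $\psi(u^*)=\rho$ moves continuously, and so does $G$, locally uniformly in ${\rm Re}\,s>0$. By Hurwitz's theorem, a root of \eqref{eq:char} in this half-plane persists.

\emph{Blocks.} A block consists of $j$ thin-wall compartments with zero capacities and a common coefficient $\lambda$. It is a static device. With inlet temperatures $0$ and $1$, solving \eqref{eq:H} gives its hot outlet temperature
\begin{equation}\label{eq:block}
h(u)=\frac{1-u}{1-u\beta^j},\qquad\beta=\frac{u(1+\lambda)}{u+\lambda},
\end{equation}
extended by continuity at $u=1$. A \emph{tank} is a compartment with $\lambda=0$ and capacity only on the hot side.

\emph{Item (i) and the proportional gain.}
Starting from the hot outlet, place $p$ tanks of capacity $1/p$, followed by a block with $\lambda=1$. Then $G(s)=-h'(u^*)(1+s/p)^{-p}$. For $0<u<1$ we have $\beta<1$, so $h(u)\to1-u$ in $C^1_{\rm loc}(0,1)$ as $j\to\infty$. Hence $u^*\to1-\rho$ and $G(s)\to{\rm e}^{-s}$ locally uniformly as $j,p\to\infty$. By Hurwitz's theorem, it suffices to find a root of $s+(k_ps+k_i){\rm e}^{-s}$ with positive real part.

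For $k_p=0$ and $\vartheta\in(\pi/2,\pi)$, the number $s=\vartheta(-\cot\vartheta+{\rm i})$ is such a root when $k_i=\vartheta{\rm e}^{-\vartheta\cot\vartheta}/\sin\vartheta$. These gains cover $(\pi/2,\infty)$, which proves (i).

For $k_p>1$, put $s=w+2\pi{\rm i}l$ with $l$ an integer, and divide the equation by $s$. As $l\to\infty$, its left-hand side tends locally uniformly to $1+k_p{\rm e}^{-w}$, which vanishes at $w=\log k_p+{\rm i}\pi$. This proves the last assertion of the theorem.

\emph{Item (ii).}
Let $b=3(1-\rho)<1$. Take $n=1$, $m_c=m_w=1/2$, $m_h=0$, $\alpha_u=b$ and $\ba=b/(1-b)$. The hot balance gives $1-y=b(1-W)$, and the model becomes
\[
\tfrac12\dot T=-uT+b(W-T),\qquad\tfrac12\dot W=b(T-W)+b(1-W).
\]
For $u^*=b$ the equilibrium is $T=1/3$, $W=2/3$, $y=\rho$, and
\[
G(s)=\frac{4b^2/3}{(s+2b)(s+6b)} .
\]
With $k_p=0$, equation \eqref{eq:char} reads $s^3+8bs^2+12b^2s+\frac43b^2k_i=0$. By the Routh criterion, it has roots with positive real part when $k_i>72b=216(1-\rho)$.

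\emph{Item (iii).}
We work at $u^*=1$. In \eqref{eq:block}, put $\ell(u)=\log(u\beta^j)$, so that $h=(u-1)/({\rm e}^\ell-1)$. Then $\ell(1)=0$, $\ell'(1)=1+j\lambda/(1+\lambda)$ and $|\ell''(1)|\le j+1$. A Taylor expansion gives
\[
h(1)=\frac1{\ell'(1)},\qquad h'(1)=-\frac12\big(1+h(1)^2\ell''(1)\big).
\]
Any small value of $h(1)$ is attained with $j=\lceil2/h(1)\rceil$ and a suitable $\lambda\in(0,1)$. With this choice, $h'(1)\to-1/2$ as $h(1)\to0$.

Starting from the hot outlet, place three such blocks $h_1,h_2,h_3$, separated by two tanks of capacity $1/2$ with hot temperatures $Y_1,Y_2$. Put $Y_3=1$, and let $d_l$ be the difference between the two inlet temperatures of block $l$. The hot inlet of that block is at $Y_l$. By its energy balance, its cold outlet is at $Y_l-\gamma_ld_l$, where $\gamma_l=(u-1+h_l)/u$. Therefore $d_1=Y_1$, $y=h_1d_1$ and, for $l=1,2$,
\begin{equation}\label{eq:tanks}
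\tfrac12\dot Y_l=h_{l+1}d_{l+1}-\gamma_ld_l,\qquad d_{l+1}=Y_{l+1}-Y_l+\gamma_ld_l .
\end{equation}
Choose $h_l(1)=\rho/d_l^*$, with
\[
d_1^*=d_2^*=\tfrac1{30},\qquad d_3^*=\tfrac{28}{30}+2\rho .
\]
Since $\gamma_l(1)=h_l(1)$, the equilibrium at $u=1$ has $d_l=d_l^*$ and $y=\rho$. As $\rho\to0$, we have $h_l'(1)\to-1/2$ and $\gamma_l'(1)\to1/2$.

Take $k_p=0$ and $k_i=900\rho$. Linearize \eqref{eq:tanks} and $\dot u=k_i(y-\rho)$ in the variables $(\delta Y_1,\delta Y_2,\delta u/(30\rho))$, with the time variable $60\rho t$. As $\rho\to0$, the variation of $d_{l+1}$ tends to $\delta Y_{l+1}-\delta Y_l$, and the closed-loop matrix tends to
\[
\begin{pmatrix}-2&1&-1/30\\1&-29/28&-29/60\\15&0&-1/4\end{pmatrix}.
\]
Its characteristic polynomial is proportional to $112s^3+368s^2+261s+900$. Since $368\cdot261=96048<100800=112\cdot900$, it has two roots with positive real part. They persist for small $\rho$, which proves (iii). \qed

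\section{Numerical illustration}\label{sec:num}

We evaluate \eqref{eq:law} for the model used in the experiments of \cite{ripa}. It has eight compartments per stream and a thin wall. Both fluids are water, so flows and capacities can be expressed as masses:
\[
\bq=0.02\ {\rm kg/s},\qquad M_c=0.4024\ {\rm kg},\qquad M_h=5.656\ {\rm kg},\qquad\Tin=286\ {\rm K},\qquad\Delta=21\ {\rm K}.
\]
We replace the zero lower flow limit of that rig by a small positive one. The set-points tested in \cite{ripa} range from $24.4^\circ$C to $28^\circ$C, that is, $0.55\le\rho\le0.722$. On this whole range, \eqref{eq:law} holds if
\[
2100\,k_p+6.3\times10^5\,k_i<1,
\]
with $k_p$ in ${\rm kg\,s^{-1}K^{-1}}$ and $k_i$ in ${\rm kg\,s^{-2}K^{-1}}$. One such pair is $k_p=10^{-4}$, $k_i=1.2\times10^{-6}$. The guarantee is unchanged if the grid is refined, if the PDE is used instead, or if the exchanger is fouled, as long as the set-point remains admissible.

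The integral-action theorem of \cite{ripa} does not cover these data. Its LMI implies that $F_u+\overline u\,\|B\|_2I$ is Hurwitz, where $\|B\|_2$ is the spectral norm, and here $\overline u\,\|B\|_2\ge0.99\ {\rm s^{-1}}$. But the Metzler matrix $F_u$ has diagonal entries close to $-0.04\ {\rm s^{-1}}$, and its spectral abscissa is at least as large as each diagonal entry.

\section{Conclusion and perspectives}\label{sec:concl}

Under Assumption~\ref{ass:hex}, a saturated PI controller with one temperature sensor globally regulates a counter-current exchanger at any admissible set-point. Its gains can be computed without a heat transfer model or a spatial discretization. Over this class, the admissible range of pure integral gains has the order $\bq^{\,2}\rho(1-\rho)/(M\Delta)$.

The exact function $\kappa^*$ remains unknown. Our bounds differ by a factor $2\pi$ at $\rho=1/2$, and by larger constants near the ends of the range. Smaller classes, such as uniform exchangers with a thin wall, may allow larger gains. It is also open whether a law of the same kind holds for networks of exchangers with recirculation, where the inlet temperatures depend on the other control loops.

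\end{document}
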